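\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1.} }

\title{\bf The Price of Nesting Coupled Layers:\\ A Tight $n^{2/7}$ Bound for Balanced Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with nested subnetworks can follow a changing compute budget at runtime. REDS selects such subnetworks with an iterative knapsack that maximizes the importance of the retained weights. Its constant-factor guarantees are proved for additive costs, whereas the cost of a layer is proportional to the product of its input and output widths. We determine the worst-case loss from nesting under this coupling. Consider a chain of layers of width at most $n$ with \emph{balanced} costs: the kernel costs agree up to a constant factor, and no unit costs more than a constant number of kernels. For any depth, any nonnegative importance scores and any feasible budgets, some nested family is within a factor $O(n^{2/7})$ of the optimal importance at every budget. The exponent is tight. On a single weight matrix with $O(\log n)$ doubling budgets, every nested family loses $\Omega(n^{2/7})$ at some budget. The bottom-up and top-down heuristics of REDS can each lose $\Omega(\sqrt n)$. Their worst case can therefore be improved by a polynomial factor, but no method can make it constant for arbitrary budgets. The upper bound is an existence result, and all bounds concern importance scores rather than accuracy.
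\end{abstract}

\section{Introduction}

The time and energy that an edge device can spend on one inference change during operation. A common response is to store one network and run a narrower part of it when resources are short \citep{yu2019}. REDS \citep{corti2023} chooses these parts by combinatorial optimization. Every filter and kernel has an importance score, every subnetwork has a budget of multiply--accumulate operations (MACs), and each subnetwork must contain the smaller ones. The bottom-up heuristic (BU) solves the smallest budget optimally and then extends the solution. The top-down heuristic (TD) solves the largest budget optimally and then prunes. For the classical knapsack with capacities $c/2$ and $c$ and items of weight at most $c/2$, \citet{corti2023} prove the tight ratios $2/3$ for BU and $1/2$ for TD. They expect a similar result for their formulation of depth-wise separable networks.

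\runin{Coupled layers}
In that formulation, every filter needs one kernel for each channel kept in the preceding layer. The same coupling appears in the single-budget channel selection model of \citet{jeong2022}. It matters for nesting because two cheap subnetworks can have an expensive union. The slices $n\times1$ and $1\times n$ of a weight matrix cost $n$ each, but the smallest slice containing both costs $n^2$. Other ways of slicing avoid such conflicts. For example, the best low-rank approximations of one matrix are nested, a fact used by \citet{zaccone2026}.

\runin{Nested solutions with additive costs}
The incremental knapsack problem maximizes the profit summed over all budgets \citep{dellacroce2019,aouad2023}. We instead ask for a good ratio at every budget, as in incremental maximization. For a knapsack whose items all fit into the smallest capacity, the best factor is $2$ \citep{navarra2017}. Under cardinality constraints, constant factors are known for a broad class of objectives \citep{bernstein2017,disser2023}, including $1.373$ for monotone submodular ones \citep{bienkowski2026}. \citet{disser2024} treat knapsack constraints with fractionally subadditive objectives. In all these results the cost of a union is at most the sum of the costs. We know of no earlier bound on the loss from nesting coupled layers.

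\runin{Contributions}
Let $n$ be the largest layer width. We show the following.
\begin{itemize}
\item For balanced costs, some nested family loses only a factor $O(n^{2/7})$, independently of the depth and of the number of budgets (Theorem~\ref{th:upper}).
\item On an explicit $n\times n$ matrix with doubling budgets, every nested family loses $\Omega(n^{2/7})$ (Theorem~\ref{th:lower}). Without balance, the loss can be $\Omega(n^{1/3})$ (Proposition~\ref{pr:unbalanced}).
\item BU and TD can each lose $\Omega(\sqrt n)$ with two budgets and unit kernel costs. At the budgets $c/2$ and $c$, the ratio $2/3$ of BU does not carry over to coupled layers (Proposition~\ref{pr:heuristics}).
\end{itemize}
We begin with an example that misleads both heuristics.

\section{Nesting in a Single Weight Matrix}
\label{sec:simple}

Take integers $w,\rho\ge2$, a real number $1<\lambda<\rho$, and two layers with $n=\rho w$ units each. Keeping $x\ge1$ input units and $y\ge1$ output units costs $xy$. Give score $1$ to every entry in the first row of the weight matrix, and add $\lambda$ to the first $w$ entries of the first column. All other scores are zero. The best slice of shape $x\times y$ then has profit
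\[
P(x,y)=\lambda\min\{x,w\}+y .
\]
Let the budgets be $w$ and $\rho w$. The function $\lambda x+C/x$ is strictly convex, and taking $x>w$ gains nothing. So for each budget $C$ it suffices to compare $x=1$ with $x=w$.

\begin{center}
\begin{tabular}{c|cc|c}
\toprule
Budget & Profit for $x=1$ & Profit for $x=w$ & Optimal shape\\
\midrule
$w$ & $\lambda+w$ & $\lambda w+1$ & $w\times1$\\
$\rho w$ & $\lambda+\rho w$ & $\lambda w+\rho$ & $1\times\rho w$\\
\bottomrule
\end{tabular}
\end{center}

BU commits to $x\ge w$ and obtains $\lambda w+\rho$ at the larger budget. TD commits to $x=1$ and obtains $\lambda+w$ at the smaller one. Every weight costs only $1$, so these losses are not caused by large items. They arise because each retained input unit raises the price of every output unit.

\section{The Price of Nesting}

We now define the general problem and state the results. The proofs of the two theorems are in Appendix~\ref{app}.

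\subsection{Problem formulation}

A network has nonempty layers $V_0,\dots,V_d$ of at most $n$ \emph{units} each, where $d\ge1$ and $n\ge2$. \emph{Block} $i$ has one \emph{kernel} for every pair in $V_{i-1}\times V_i$. Units and kernels have nonnegative scores. A set $T$ of units \emph{spans} the kernels with both ends in $T$. Its profit $P(T)$ is the total score of its units and of the kernels it spans.

A \emph{subnetwork} $S$ is a set of units that meets every layer. With widths $x_i=|S\cap V_i|$, it costs
\begin{equation}\label{eq:cost}
W(S)=\sum_{i=0}^d a_ix_i+\sum_{i=1}^d b_ix_{i-1}x_i .
\end{equation}
The costs are \emph{$\kappa$-balanced} if, after a common rescaling, $1\le b_i\le\kappa$ and $0\le a_i\le\kappa$ for all $i$. Let $W_0=\sum a_i+\sum b_i$ be the cost of keeping one unit per layer. For $C\ge W_0$, let $\Opt(C)$ be the largest profit of a subnetwork of cost at most $C$.

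Given budgets $W_0\le C_1<\dots<C_k$, a \emph{nested family} consists of subnetworks $S_1\subseteq\dots\subseteq S_k$ with $W(S_j)\le C_j$. Its \emph{loss} is the least $R\ge1$ such that $\Opt(C_j)\le R\cdot P(S_j)$ for all $j$. The \emph{price of nesting} is the least loss of a nested family. After the units of each layer are permuted, every nested family is described by slicing points, as REDS requires.

In a depth-wise separable network, $V_0$ holds the filters of the first convolution and $V_i$ holds the point-wise filters of block $i$. A depth-wise filter is charged to the unit that produces its input channel. Thus $\kappa$ depends on the filter sizes, the number of input channels and the total downsampling, but not on the hidden widths.

The integer program printed by \citet{corti2023} matches only the \emph{numbers} of kernels and channels, while our model also matches their identities. This does not affect our examples. They have scores on kernels only, and they are \emph{sorted}: the scores are nonincreasing along every row and column. For given widths, the leading units are then optimal in both formulations.

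\subsection{Bottom-up and top-down heuristics}

\begin{proposition}\label{pr:heuristics}
Consider one block with cost $xy$ and two budgets. If $n\ge4$ is a square, then each of BU and TD has a sorted instance on which its loss exceeds $\sqrt n/2$. For budgets $c/2$ and $c$, the fraction of $\Opt(c)$ that BU obtains can be arbitrarily close to $1/2$.
\end{proposition}

\begin{proof}
In Sec.~\ref{sec:simple}, let $\lambda\to1$ for BU and $\lambda\to\rho$ for TD. In both cases the loss tends to $(\rho w+1)/(\rho+w)$. Take $\rho=w=\sqrt n$ for the first claim. Take $\rho=2$ and $w\to\infty$ for the second.
\end{proof}

\subsection{The best nested family}

Choosing the subnetworks jointly gives a smaller exponent.

\begin{theorem}\label{th:upper}
For $\kappa$-balanced costs, any depth, any nonnegative scores and any budgets $W_0\le C_1<\dots<C_k$, the price of nesting is at most $2^{29}\kappa\,n^{2/7}$.
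\end{theorem}

The constant is not optimized, and the bound is of asymptotic interest. Its exponent cannot be lowered.

\begin{theorem}\label{th:lower}
Let $m\ge2$ be a power of two and let $n=m^7$. There are sorted scores on one $n\times n$ block with the following property. If the cost of widths $x,y$ always lies between $xy$ and $Axy$, then the price of nesting for the budgets $Am^2,2Am^2,4Am^2,\dots,Am^{12}$ is at least $n^{2/7}/(2A+1)$.
\end{theorem}

For cost $xy$ the lower bound is $n^{2/7}/3$, and for any $\kappa$-balanced block one can take $A=3\kappa$. For other values of $n$, rounding $n^{1/7}$ down to a power of two loses at most a factor $4$. Hence \emph{the worst-case price of nesting is $\Theta(n^{2/7})$ for every fixed $\kappa$.} Adding budgets cannot lower the price, so the lower bound also holds for the equally spaced budgets $Am^2,2Am^2,3Am^2,\dots,Am^{12}$.

\runin{Where the exponent comes from}
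Suppose we accept a loss of $R$. A solution that is optimal for one budget can serve larger budgets until the optimum has grown by a factor $R$. After pruning, it can serve smaller budgets until the best profit per MAC has grown by a factor $R$. At any given budget we can therefore hand over between two solutions designed for budgets at least a factor $R^2$ apart. Lemma~\ref{lem:handover} shows that more is possible if we choose where to hand over: the whole budget range is covered by handovers that span a factor $R^{7/2}$. Solutions whose budgets differ by a factor $n$ do not conflict, because each unit lies on at most $2n$ kernels. Setting $R^{7/2}=n$ gives the exponent. The scores in Theorem~\ref{th:lower} are arranged so that no useful handover spans more.

\subsection{Unbalanced costs}

Theorem~\ref{th:upper} needs some assumption on the costs.

\begin{proposition}\label{pr:unbalanced}
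For $n=m^3$ with an integer $m\ge2$, there is a sorted instance with three layers, two budgets and $\kappa=n$ whose price of nesting is at least $n^{1/3}/10$.
\end{proposition}

\begin{proof}
Each layer has $n$ units, and widths $x,y,z$ cost $nxy+yz+nz$. In block 1, give score $m^3$ to the first $m^2$ entries of the first column and zero to the rest. In block 2, give every kernel score $1$. The best profit for given widths is $m^3\min\{x,m^2\}+yz$.

Take the budgets $3m^5$ and $3m^6$. The widths $(m^2,1,1)$ and $(1,n,n)$ show that the optima are at least $m^5$ and $m^6$. The first budget forces $y,z\le3m^2$. So if the smaller subnetwork has $x\le m$, its profit is at most $10m^4$. Otherwise the larger subnetwork has $x>m$. Then it has $y\le3m^2$ and profit at most $4m^5$.
\end{proof}

\section{Conclusion}

With additive costs and items that fit every budget, nesting loses a constant factor. With coupled layers and balanced costs, it loses $\Theta(n^{2/7})$ in the worst case. One weight matrix already forces this loss, and depth increases the worst case by at most a constant factor. Neither BU nor TD attains the optimal exponent.

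Three questions remain open. First, our construction starts from optimal solutions of single-budget problems, and we make no claim of polynomial running time. Second, we do not know the exponent for unrestricted costs or for additional peak-memory budgets. Third, our instances are synthetic, so they do not show how large the loss is for the scores of trained networks.

\begin{thebibliography}{99}\small
\bibitem[Aouad and Segev(2023)]{aouad2023} A.~Aouad and D.~Segev. An approximate dynamic programming approach to the incremental knapsack problem. \emph{Operations Research}, 2023.
\bibitem[Bernstein et~al.(2017)]{bernstein2017} A.~Bernstein, Y.~Disser, and M.~Gro{\ss}. General bounds for incremental maximization. arXiv:1705.10253, 2017.
\bibitem[Bienkowski et~al.(2026)]{bienkowski2026} M.~Bienkowski, J.~Blikstad, J.~Byrka, M.~Costa, Y.~Disser, and A.~Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.
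\bibitem[Corti et~al.(2023)]{corti2023} F.~Corti, B.~Maag, J.~Schauer, U.~Pferschy, and O.~Saukh. REDS: Resource-efficient deep subnetworks for dynamic resource constraints. arXiv:2311.13349, 2023.
\bibitem[Della~Croce et~al.(2019)]{dellacroce2019} F.~Della~Croce, U.~Pferschy, and R.~Scatamacchia. On approximating the incremental knapsack problem. \emph{Discrete Applied Mathematics}, 2019.
\bibitem[Disser et~al.(2023)]{disser2023} Y.~Disser, M.~Klimm, K.~Schewior, and D.~Weckbecker. Incremental maximization via continuization. arXiv:2305.01310, 2023.
\bibitem[Disser et~al.(2024)]{disser2024} Y.~Disser, M.~Klimm, A.~Lutz, and D.~Weckbecker. Fractionally subadditive maximization under an incremental knapsack constraint with applications to incremental flows. \emph{SIAM Journal on Discrete Mathematics}, 2024.
\bibitem[Even and Paz(1984)]{even1984} S.~Even and A.~Paz. A note on cake cutting. \emph{Discrete Applied Mathematics}, 1984.
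\bibitem[Jeong et~al.(2022)]{jeong2022} Y.~Jeong, D.~Lee, G.~An, C.~Son, and H.~O. Song. Optimal channel selection with discrete QCQP. \emph{AISTATS}, 2022.
\bibitem[McShane(1934)]{mcshane1934} E.~J. McShane. Extension of range of functions. \emph{Bulletin of the AMS}, 1934.
\bibitem[Navarra and Pinotti(2017)]{navarra2017} A.~Navarra and C.~M. Pinotti. Online knapsack of unknown capacity: How to optimize energy consumption in smartphones. \emph{Theoretical Computer Science}, 2017.
\bibitem[Yu et~al.(2019)]{yu2019} J.~Yu, L.~Yang, N.~Xu, J.~Yang, and T.~Huang. Slimmable neural networks. \emph{ICLR}, 2019.
\bibitem[Zaccone et~al.(2026)]{zaccone2026} R.~Zaccone, S.~Laskaridis, M.~Ciccone, and S.~Horv\'ath. FlexRank: Nested low-rank knowledge decomposition for adaptive model deployment. arXiv:2602.02680, 2026.
\end{thebibliography}

\appendix
\section{Coupled Knapsack Theory}
\label{app}

We first prove the guarantee and then give the instance that makes it tight. Logarithms are to base $2$ unless marked otherwise.

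The proofs are self-contained, but several tools are borrowed. Pruning without loss of density is the greedy order of \citet{bernstein2017}. Tracking budget and value together follows \citet{disser2024}, and passing to a continuous value curve follows \citet{disser2023}. Step~3 below uses the median cut from fair division \citep{even1984}, and Step~4 uses a form of the extension formula of \citet{mcshane1934}.

\subsection{Long handovers}

Let $p,q:\mathbb R\to\mathbb R$ be nondecreasing with $p(t)+q(t)=t$, so that both are $1$-Lipschitz. Assume $p(t)\to-\infty$ as $t\to-\infty$ and $q(t)\to\infty$ as $t\to\infty$. Later $t$, $p$ and $q$ will be the logarithms of the budget, the profit and the cost per unit of profit. For $r>0$ define
\[
\sigma^-=\min\{t:p(t)\ge p(\sigma)-r\},\qquad
\sigma^+=\max\{t:q(t)\le q(\sigma)+r\}.
\]
Both are nondecreasing in $\sigma$, and $\sigma^-\le\sigma-r$ and $\sigma^+\ge\sigma+r$. Since $p(\sigma^-)=p(\sigma)-r$ and $q(\sigma^+)=q(\sigma)+r$, we have
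\begin{equation}\label{eq:length}
\sigma^+-\sigma^-=2r+q(\sigma)-p(\sigma)+p(\sigma^+)-q(\sigma^-).
\end{equation}

\begin{lemma}\label{lem:handover}
For every $c\in\mathbb R$ there is a $\sigma$ with $\sigma^-\le c\le\sigma^+$ and $\sigma^+-\sigma^-\ge7r/2$.
\end{lemma}

\begin{proof}
Translate and scale so that $c=p(0)=q(0)=0$ and $r=2$. Call $\sigma$ \emph{admissible} if $\sigma^-\le0\le\sigma^+$, that is, if $p(\sigma)\le2$ and $q(\sigma)\ge-2$. Put $g=q-p$. Suppose the lemma fails. By \eqref{eq:length},
\begin{equation}\label{eq:short}
g(\sigma)+p(\sigma^+)-q(\sigma^-)<3\qquad\text{for every admissible }\sigma .
\end{equation}
The situation is symmetric under replacing $(p(t),q(t))$ by $(-q(-t),-p(-t))$.

If $q(-5)\ge-2$, then $\sigma=-5$ is admissible and $[\sigma^-,\sigma^+]\supseteq[-7,0]$, a contradiction. So $q(-5)<-2$ and $p(-5)>-3$. By monotonicity,
\begin{equation}\label{eq:far}
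p(t)\le-3\quad\Longrightarrow\quad q(t)<-2 .
\end{equation}
By symmetry, $p(5)>2$. The set $M=\{t:p(t)\le1,\ q(t)\ge-1\}$ is therefore compact. It contains $0$, and all its points are admissible.

Let $\sigma$ maximize $g$ on $M$, so that $g(\sigma)\ge0$. Write $x=q(\sigma^-)$ and $y=p(\sigma^+)$. By \eqref{eq:short},
\[
\bigl(q(\sigma)-2x\bigr)+\bigl(2y-p(\sigma)\bigr)=2\bigl(g(\sigma)+y-x\bigr)-g(\sigma)<6 .
\]
The symmetry exchanges the two terms on the left, so we may assume $q(\sigma)-2x<3$. As $q(\sigma)\ge-1$, this gives $x>-2$. Hence $\theta=\sigma^-$ is admissible. Also $p(\theta^-)=p(\sigma)-4\le-3$, so $q(\theta^-)<-2$ by \eqref{eq:far}.

Let $\tau=\theta^+$. Then $q(\tau)=x+2>0$, and \eqref{eq:short} at $\theta$ gives $p(\tau)<p(\sigma)-x-1$. It follows that
\[
g(\tau)>2x+3-p(\sigma)>g(\sigma)\ge0
\qquad\text{and}\qquad
p(\tau)+q(\tau)<p(\sigma)+1\le2 .
\]
Together these imply $p(\tau)<1$. Thus $\tau\in M$ and $g(\tau)>g(\sigma)$, which contradicts the choice of $\sigma$.
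\end{proof}

\subsection{Rectangles and pieces}

We assume that the costs are $\kappa$-balanced and that some score is positive. Let $S^0$ be a most profitable subnetwork with one unit per layer. Let $K(T)$ be the number of kernels spanned by $T$, and call $P(T)/K(T)$ the \emph{density} of $T$.

A \emph{rectangle} in block $i$ is the union of a nonempty subset of $V_{i-1}$ and a nonempty subset of $V_i$. A \emph{piece} is a nonempty union of rectangles whose block indices differ pairwise by at least $3$. Such rectangles are disjoint and no kernel joins two of them, so $P$ and $K$ are additive over them. Every piece $Y$ satisfies $|Y|\le2K(Y)$.

\begin{lemma}\label{lem:prune}
(a) From a side of a rectangle with at least two units, one unit can be deleted without lowering the density.
(b) Every piece with at least two kernels contains a strictly smaller piece with at least half as many kernels and no lower density.
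\end{lemma}

\begin{proof}
(a) Suppose the side has $x$ units. Deleting any one of them removes a $1/x$ fraction of the kernels. By averaging, some deletion removes at most a $1/x$ fraction of the profit.

(b) Take a rectangle of least density. Delete it if it has one kernel, and otherwise apply (a) to it. At most half of the kernels of the piece disappear. The profit lost per removed kernel is at most the density of the piece.
\end{proof}

For $B\ge0$ define
\[
\Phi(B)=\max_{Y\text{ a piece}}P(Y)\min\{1,B/K(Y)\}.
\]
Then $\Phi$ is nondecreasing and $\Phi(B)/B$ is nonincreasing. By Lemma~\ref{lem:prune}(b), the largest density is attained by a rectangle with one kernel. That rectangle extends to a subnetwork with one unit per layer, so
\begin{equation}\label{eq:base}
\Phi(B)\le B\cdot P(S^0).
\end{equation}

\begin{lemma}\label{lem:opt}
For $C\ge W_0$ we have $\Opt(C)\le P(S^0)+6\,\Phi(C-W_0)$.
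\end{lemma}

\begin{proof}
Let $W(S)\le C$. By \eqref{eq:cost}, $\sum_i(x_{i-1}x_i-1)\le C-W_0$. So the rectangles $S\cap(V_{i-1}\cup V_i)$ with at least two kernels have at most $2(C-W_0)$ kernels in total. Grouped by $i\bmod3$, they form at most three pieces. Each has profit at most $\Phi(2(C-W_0))\le2\Phi(C-W_0)$. All remaining units and kernels of $S$ involve only layers of width one, so they contribute at most $P(S^0)$.
\end{proof}

\subsection{Constructing the nested family}

\begin{lemma}\label{lem:chain}
Let $\mathcal T\subset[0,\infty)$ be finite and nonempty. There are sets of units $T_t$ for $t\in\mathcal T$, nondecreasing in $t$, such that
\[
K(T_t)+3|T_t|\le111\cdot2^t
\qquad\text{and}\qquad
P(T_t)\ge2^{-19}n^{-2/7}\,\Phi(2^t).
\]
\end{lemma}

\begin{proof}
Put $\ell=\log n$, $r=2\ell/7+1$, $p(t)=\log\Phi(2^t)$ and $q(t)=t-p(t)$. These functions meet the assumptions of Lemma~\ref{lem:handover}. For a piece $Y$ of positive profit, put $p_Y=\log P(Y)$ and $q_Y=\log K(Y)-p_Y$. Let $Y(t)$ be a piece attaining $\Phi(2^t)$. Then
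\begin{equation}\label{eq:attain}
p_{Y(t)}\ge p(t)\qquad\text{and}\qquad q_{Y(t)}\le q(t).
\end{equation}

\medskip\noindent\textit{Step 1: Phases.}
Apply Lemma~\ref{lem:handover} with parameter $r-1$. Raising the parameter to $r$ moves both ends of each interval outward by at least $1$. So, with parameter $r$, the open intervals $(\sigma^-,\sigma^+)$ of length at least $\ell$ cover $\mathbb R$.

Choose a minimal finite subcover of $J=[0,\max\mathcal T]$, given by $\sigma_1<\dots<\sigma_N$. Consecutive intervals overlap because $J$ is connected. Intervals $i$ and $i+2$ are disjoint, since otherwise interval $i+1$ would be redundant. Thus $\sigma_{i+1}^-<\sigma_i^+\le\sigma_{i+2}^-$ whenever the indices exist. In particular, interval $i+2$ lies between $\sigma_i$ and $\sigma_{i+4}$, so
\begin{equation}\label{eq:spacing}
\sigma_{i+4}\ge\sigma_i+\ell .
\end{equation}
Put $\sigma_0=-\infty$ and $\sigma_{N+1}=\infty$. For $0\le i\le N$, \emph{phase} $i$ is the set $J\cap(\sigma_i,\sigma_{i+1}]$.

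\medskip\noindent\textit{Step 2: One piece for each phase.}
Define $\mu(Y)=\min\{\ell-p_Y,\,q_Y\}$. Let $Y_0=Y(\sigma_1^-)$ and $Y_N=Y(\sigma_N^+)$. For $0<i<N$, let $Y_i$ be whichever of $Y(\sigma_{i+1}^-)$ and $Y(\sigma_i^+)$ has the smaller value of $\mu$. By \eqref{eq:attain},
\begin{equation}\label{eq:mu}
\mu(Y_i)\le q(\sigma_{i+1}^-)\quad(i<N),\qquad
\mu(Y_i)\le\ell-p(\sigma_i^+)\quad(i>0).
\end{equation}

Let $t$ lie in phase $i$. Then $Y_i=Y(\theta)$ for some $\theta\in[t^-,t^+]$. For $0<i<N$ this holds because $t^-\le\sigma_{i+1}^-<\sigma_i^+\le t^+$. For the first and last phase it holds because $t^-\le\sigma_1^-<t$ and $t<\sigma_N^+\le t^+$, respectively. Define the \emph{slack} $s(t)=p_{Y_i}-p(t)+r$. By \eqref{eq:attain} and the definition of $t^\pm$,
\begin{equation}\label{eq:slack}
s(t)\ge0\qquad\text{and}\qquad\log K(Y_i)-s(t)\le t .
\end{equation}

Next put
\[
h(t)=\min\{\ell,\log K(Y_i)\}-s(t)=\mu(Y_i)+p(t)-r .
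\]
This quantity will bound the logarithm of the width needed at $t$. Let $t'$ lie in a later phase $j>i$, and write $\sigma=\sigma_j$, so that $t\le\sigma<t'$. Then $p(t)\le p(\sigma)$ and $p(t')\le t'-q(\sigma)$. Using \eqref{eq:mu} and then \eqref{eq:length}, we get
\begin{equation}\label{eq:compatible}
\begin{aligned}
h(t)+h(t')&\le q(\sigma^-)+\ell-p(\sigma^+)+p(\sigma)+t'-q(\sigma)-2r\\
&=t'+\ell-(\sigma^+-\sigma^-)\le t' .
\end{aligned}
\end{equation}

\medskip\noindent\textit{Step 3: Separating nearby phases.}
Call two pieces \emph{separated} if every block index of one differs by at least $3$ from every block index of the other. By deleting whole rectangles we find pieces $Z_i\subseteq Y_i$ with two properties:
\begin{itemize}
\item $P(Z_i)\ge2^{-16}P(Y_i)$.
\item If $0<|i-j|\le4$, then $Z_i$ and $Z_j$ are separated, or both are single rectangles.
\end{itemize}
Process these pairs one at a time. In each of the two current pieces choose a \emph{median} rectangle. The rectangles up to and including it carry at least half of the profit, and so do the rectangles from it onward. Let the medians lie in blocks $e\le e'$. In the first piece keep the blocks up to $e$, and in the second keep the blocks from $e'$ on.

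If one median carries at most a quarter of the profit that its piece had before this cut, delete that median too. The pieces are then separated. Otherwise keep only the two medians. In both cases each piece retains at least a quarter of its profit. Later deletions preserve the property of the pair. Each piece belongs to at most eight pairs, which gives the factor $4^{-8}=2^{-16}$.

\medskip\noindent\textit{Step 4: Fitting the pieces to the budgets.}
For each $t\in\mathcal T$ in phase $i$ we choose a piece $R_t\subseteq Z_i$. These pieces will be nested within each phase and will satisfy
\begin{equation}\label{eq:fit}
K(R_t)\le2^t\qquad\text{and}\qquad P(R_t)\ge2^{-s(t)-2}P(Z_i).
\end{equation}

\textit{Case 1: $Z_i$ has several rectangles.} Iterate Lemma~\ref{lem:prune}(b) to obtain a chain from $Z_i$ down to one kernel. Let $R_t$ be its largest member with at most $2^t$ kernels. Either $R_t=Z_i$ or $K(R_t)>2^{t-1}$. The density has not decreased, so \eqref{eq:slack} gives \eqref{eq:fit}.

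\textit{Case 2: $Z_i$ is a single rectangle.} We treat all such phases together. Let $\mathcal T'$ be the set of points of $\mathcal T$ in these phases, and assume it is nonempty. Let $Z_i$ have $2^{\xi_i}$ units in its even-numbered layer and $2^{\eta_i}$ units in its odd-numbered layer. For $t\in\mathcal T'$ in phase $i$, put
\[
\alpha(t)=\max\{0,\xi_i-s(t)\},\qquad\beta(t)=\max\{0,\eta_i-s(t)\}.
\]
We claim that
\begin{equation}\label{eq:pair}
\alpha(t')+\beta(t)\le\max\{t,t'\}\qquad\text{for all }t,t'\in\mathcal T'.
\end{equation}
Since $\xi_i+\eta_i\le\log K(Y_i)$, this follows from \eqref{eq:slack} if one summand is zero or if $t$ and $t'$ share a phase. Otherwise the left side is at most $h(t')+h(t)$, because $\xi_i,\eta_i\le\min\{\ell,\log K(Y_i)\}$ for every such phase. Then \eqref{eq:compatible} applies.

For real $t$ define
\[
u(t)=\max_{t'\in\mathcal T'}\bigl(\alpha(t')-\max\{0,t'-t\}\bigr),\qquad
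v(t)=t-u(t)=\min_{t'\in\mathcal T'}\bigl(\max\{t,t'\}-\alpha(t')\bigr).
\]
Both functions are nondecreasing. On $\mathcal T'$ we have $u\ge\alpha\ge0$, and \eqref{eq:pair} gives $v\ge\beta\ge0$.

Let $R_t$ have $\min\{2^{\xi_i},\lfloor2^{u(t)}\rfloor\}$ units in the even layer and $\min\{2^{\eta_i},\lfloor2^{v(t)}\rfloor\}$ units in the odd layer. Choose these units by applying Lemma~\ref{lem:prune}(a) to $Z_i$ in order of decreasing $t$. The rectangles of one phase are then nested and at least as dense as $Z_i$. Clearly $K(R_t)\le2^t$. Each rounding loses at most a factor $2$, so
\[
\log K(R_t)+2\ge\min\{\xi_i+\eta_i,\ u(t)+\eta_i,\ \xi_i+v(t),\ t\}\ge\xi_i+\eta_i-s(t).
\]
This proves \eqref{eq:fit}.

\medskip\noindent\textit{Step 5: Taking unions.}
Let $T_t$ be the union of all $R_{t'}$ with $t'\in\mathcal T$ and $t'\le t$. By \eqref{eq:fit} and Step~3,
\[
P(T_t)\ge2^{-18}\,2^{p(t)-r}=2^{-19}n^{-2/7}\,\Phi(2^t).
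\]
To bound the size, let $t$ lie in phase $j$. Then $T_t=Q_0\cup\dots\cup Q_j$, where $Q_i$ is the last $R_{t'}$ of phase $i$ with $t'\le t$, or is empty if there is none. We have $K(Q_i)\le2^{\min\{t,\sigma_{i+1}\}}$.

First consider the phases $i\le j-5$. By \eqref{eq:spacing} and $\sigma_j<t$,
\[
\sum_{i\le j-5}K(Q_i)\le4\cdot2^t\,(n^{-1}+n^{-2}+\cdots)\le8\cdot2^t/n .
\]
These pieces contain at most $16\cdot2^t/n\le8\cdot2^t$ units. Each unit lies on at most $2n$ kernels of the network, so at most $32\cdot2^t$ kernels touch them.

At most five phases remain, and their pieces contain at most $10\cdot2^t$ units. Suppose $f$ of their nonempty pieces come from Case~2. Together these have at most $f2^{u(t)}$ units in even layers and $f2^{v(t)}$ units in odd layers. Every kernel joins an even and an odd layer, so they span at most $f^22^t$ kernels. Each piece from Case~1 is separated from the other remaining pieces by Step~3, so it adds at most $2^t$ kernels. The total is at most $(f^2+5-f)2^t\le25\cdot2^t$.

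Altogether $K(T_t)\le57\cdot2^t$ and $|T_t|\le18\cdot2^t$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $B_j=(C_j-W_0)/(111\kappa)$. If $B_j<1$, let $S_j=S^0$. For the other budgets, apply Lemma~\ref{lem:chain} to the numbers $\log B_j$ and let $S_j=S^0\cup T_{\log B_j}$. These subnetworks are nested.

A unit has at most two kernels leading to $S^0$. So for any set $T$ of units,
\[
W(S^0\cup T)\le W_0+\kappa\bigl(K(T)+3|T|\bigr),
\]
and therefore $W(S_j)\le C_j$. We have $\Phi(B_j)\le2^{19}n^{2/7}P(S_j)$, by \eqref{eq:base} if $B_j<1$ and by Lemma~\ref{lem:chain} otherwise. Lemma~\ref{lem:opt} now gives
\[
\Opt(C_j)\le P(S^0)+666\,\kappa\,\Phi(B_j)\le2^{29}\kappa\,n^{2/7}P(S_j).\qedhere
\]
\end{proof}

\subsection{A matching instance}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
On $[0,n]$ define
\[
F(x)=\min\Bigl\{\frac{x}{m^5},\ \frac{x^{2/3}}{m^{13/3}},\ \frac{x^{1/2}}{m^{7/2}}\Bigr\},
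\qquad
H(x)=\min\bigl\{x^{1/2},\ (mx)^{1/3},\ m^2\bigr\}.
\]
In both functions, the three terms are active on $[0,m^2]$, $[m^2,m^5]$ and $[m^5,n]$, in this order. Both functions are concave, nondecreasing and zero at $0$. In particular, $H(x)/x$ is nonincreasing. Also $F(n)=H(1)=1$.

Give every kernel in row $i$ the score $(H(i)-H(i-1))/n$, and add $F(i)-F(i-1)$ to the first kernel of that row. Units have score zero. By concavity the scores are sorted, so the best profit for widths $x,y$ is
\[
F(x)+H(x)\,y/n .
\]

Let $C$ range over $m^2,2m^2,4m^2,\dots,m^{12}$. Put $\Pi(C)=F(C)$ for $C\le n$ and $\Pi(C)=H(C/n)$ for $C\ge n$. The function $\Pi$ is nondecreasing. The shapes $C\times1$ and $(C/n)\times n$, respectively, show that $\Opt(AC)\ge\Pi(C)$.

For $C=m^\gamma$, let $z=z(C)$ be the real number with $F(z)=\Pi(C)/m^2$. Substitution gives the following values.

\begin{center}
\begin{tabular}{|c|c|c|c|}
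\hline
Range of $\gamma$: & $[2,5]$ & $[5,9]$ & $[9,12]$\\
\hline
$\log_m\Pi(C)$: & $(2\gamma-13)/3$ & $(\gamma-7)/2$ & $(\gamma-6)/3$\\
\hline
$\log_m z$: & $(2\gamma-4)/3$ & $(3\gamma-7)/4$ & $(2\gamma-3)/3$\\
\hline
$\log_m H(z)$: & $(\gamma-2)/3$ & $(\gamma-1)/4$ & $2$\\
\hline
\end{tabular}
\end{center}

In each of the three ranges,
\begin{equation}\label{eq:balance}
\frac{C\,H(z)}{n\,z}=\frac{\Pi(C)}{m^2}.
\end{equation}

Suppose a nested family has loss below $m^2/(2A+1)$, and let $x_C,y_C$ be its widths at budget $AC$. Then $x_Cy_C\le AC$, and for every $C$ at least one of the following holds:
\[
\text{(I)}\quad F(x_C)>\frac{\Pi(C)}{m^2},
\qquad\qquad
\text{(II)}\quad\frac{H(x_C)\,y_C}{n}>\frac{2A\,\Pi(C)}{m^2}.
\]
At $C=m^2$ we have $H(x_C)y_C/n\le x_Cy_C/n\le Am^{-5}=A\,\Pi(C)/m^2$. So (II) fails and (I) holds. At $C=m^{12}$, (I) fails because $F\le1=\Pi(C)/m^2$. Hence there is a $C$ such that (I) holds at $C$ and fails at $2C$.

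By nesting, $x_{2C}\ge x_C>z(C)$. Using \eqref{eq:balance}, we obtain
\[
\frac{H(x_{2C})\,y_{2C}}{n}
\le\frac{2AC}{n}\cdot\frac{H(x_{2C})}{x_{2C}}
\le\frac{2AC}{n}\cdot\frac{H(z)}{z}
=\frac{2A\,\Pi(C)}{m^2}
\le\frac{2A\,\Pi(2C)}{m^2}.
\]
So (II) fails at $2C$ as well, a contradiction. Every nested family therefore has loss at least $m^2/(2A+1)=n^{2/7}/(2A+1)$.
\end{proof}

\end{document}
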